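# Universality of Bag-of-Nodes Networks without Approximation Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bag-of-Nodes (BoN) network applies one MLP to every node, sums the results, and applies a second MLP to the sum. Such a network is known to be universal on graphs once its input includes eigenvectors weighted by the square roots of their eigenvalues. The existing proof invokes the universality of both Deep Sets and MLPs. How much of this machinery does the result need? We show that it needs neither theorem, nor the Stone–Weierstrass theorem behind them. We write the network as one formula, which ReLU units compute exactly, and verify it with one counting argument and one finite subcover. The proof covers every compact set of graphs, every continuous invariant target and every choice of eigendecomposition.

## 1 Introduction

Sum pooling is a standard way to make a neural network independent of the order of its inputs. The paper *Universal Graph Neural Networks without Message Passing* (Anonymous, n.d.), which we call the UBoN paper, shows that a single sum pooling suffices on graphs. Its main result, Theorem 1, states that a BoN network with the eigenvalue-aware spectral embedding (EASE) approximates every continuous invariant graph function.

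The proof there has an easy part and a hard part. The easy part observes that EASE determines the graph, so a graph function becomes a function of a multiset of vectors. The hard part is to approximate that function with a sum-pooling network. It is delegated to Zaheer et al. (2017) and Hornik et al. (1989), and through them to polynomial approximation and the algebra of symmetric polynomials. This suggests a question: can one simply write the network down?

One can. Call an input $W$ a *template*, and draw small disjoint balls around its distinct rows. Suppose another input $Z$ has at least as many rows as $W$ in each ball. Then $Z$ is close to a reordering of $W$, and the target $F$ takes nearly the same value on both. Sum pooling can measure the *deficit* $\Delta_W(Z)$, the amount by which $Z$ fails to fill these balls. Our network is

$$
g(Z)=\max_{1\le j\le N}\big(F(W_j)-M\,\Delta_{W_j}(Z)\big),\qquad M=\max F-\min F. \tag{1}
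$$

A nearby template offers almost the right value, while a distant one pays a penalty of at least $M$. Compactness supplies finitely many templates that serve all inputs. The contributions are:

- A self-contained proof of Theorem 1 of the UBoN paper that uses no approximation theorem, no symmetric polynomials and no injective encoding of multisets.
- An exact realization of (1) by ReLU units, so that the proof has only one source of error. A separate short argument transfers the result to other activations.
- A statement that remains valid when the normalized adjacency matrix has negative eigenvalues, a case that the original proof overlooks.

## 2 Related work

**Spectral Embeddings** EASE, and the reduction from graphs to multisets through a Gram matrix, come from the UBoN paper. Ma et al. (2023) state the same reduction for an arbitrary universal set network. We keep this reduction, prove it in full, and replace everything after it.

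**Universality of Sum Pooling** The algebraic proofs approximate the target by a symmetric polynomial and express it through power sums (Zaheer et al., 2017; Yarotsky, 2018; Segol & Lipman, 2020). The simplest proof we know is that of Pevný & Kovařík (2019), who apply Stone–Weierstrass to products of pooled features and use MLP universality on both sides of the pooling. Amir et al. (2023) instead build injective pooled features. Siegel et al. (2026) obtain approximation rates for ReLU Deep Sets, a finer question than the one treated here.

**Counting Features** Pooling localized bumps is an established idea. Qi et al. (2017) use it to record occupancy, Chen & Wang (2023) to form soft histograms, and Sarangi et al. (2025) to test containment. Closest to our templates is the second proof of Han et al. (2019), which tabulates the target on a grid and expands the indicator of each symmetrized cell by Ryser's formula for the permanent. Our balls are centered on the template's own rows, and our test is one-sided. There are therefore no cell boundaries to smooth and no histogram to decode.

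**Approximation by Maxima** Taking a maximum over a finite subcover is the last step of the classical lattice approximation argument (Kakutani, 1941; Stone, 1948). The form "value minus penalty" goes back to McShane (1934). Hong et al. (2026) realize such Lipschitz envelopes as ReLU MLPs and apply them to pooled features. Neither device is ours. What we add is the use of the deficit as the penalty, which makes the last step of the lattice argument sufficient by itself.

## 3 Preliminaries

Fix the number of nodes $n$ and the feature dimension $d$. A graph is a pair $[X,\hat A]$, where $X\in\mathbb R^{n\times d}$ holds the node features and $\hat A\in\mathbb R^{n\times n}$ is the normalized adjacency matrix. The only property of $\hat A$ that we use is symmetry. We write $t_+=\max(t,0)$ for the ReLU, and $z_i$, $w_i$ for the rows of matrices $Z$, $W$. All balls are open balls in the $\ell_1$ norm.

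**Definition 1.** *A real function $f$ on a set $\Omega$ of graphs is **invariant** if $f([PX,P\hat AP^{\mathrm T}])=f([X,\hat A])$ whenever $P$ is a permutation matrix and both graphs lie in $\Omega$.*

**Definition 2 (BoN).** *An MLP is a composition of affine maps and entrywise activations. A **BoN network** is a function*
$$\mathrm{BoN}(Z)=\mathrm{MLP}_{\mathrm{graph}}\Big(\sum_{i=1}^n \mathrm{MLP}_{\mathrm{node}}(z_i)\Big).$$

Every BoN network is invariant under permutations of the rows. Since $n$ is fixed, a mean readout gives the same class of functions.

**Definition 3 (EASE).** *Let $\hat A=U\Lambda U^{\mathrm T}$, with $U$ real orthogonal and $\Lambda$ real diagonal. The **EASE** of this eigendecomposition is $Y=U\Lambda^{1/2}$, and the network input is $Z=[X,Y]$.*

### 3.1 Negative eigenvalues

Lemma 1 of the UBoN paper asserts that $Y$ is real. Its computation applies to $I+D^{-1/2}AD^{-1/2}$, where $D$ is the degree matrix of the adjacency matrix $A$. However, that paper defines $\hat A=D^{-1/2}(I+A)D^{-1/2}$, where $D$ is the degree matrix of $I+A$. Under this definition the path on three vertices has eigenvalues $1$, $\frac12$ and $-\frac16$.

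We treat both normalizations at once. If every $\hat A$ in $\Omega$ is positive semidefinite, the rows of $Z$ lie in $\mathbb R^p$ with $p=d+n$, as in the UBoN paper. Otherwise we take $\lambda^{1/2}=\sqrt{-1}\,|\lambda|^{1/2}$ for $\lambda<0$ and give the network the real and imaginary parts of $Y$, so that $p=d+2n$. In both cases $\lambda\mapsto\lambda^{1/2}$ is continuous and, with the unconjugated transpose,

$$YY^{\mathrm T}=\hat A. \tag{2}$$

## 4 Building universal BoN networks without approximation theorems

Section 4.1 defines the deficit, Section 4.2 states the theorem, and Section 4.3 treats activations other than ReLU.

### 4.1 Soft counts and deficits

For $a\in\mathbb R^p$ and $r>0$, define the *soft count*

$$c_{a,r}(Z)=\sum_{i=1}^n\Big(1-\frac{\|z_i-a\|_1}{r}\Big)_+ .$$

It is at least the number of rows of $Z$ equal to $a$, and at most the number of rows of $Z$ in the ball $B(a,r)$.

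**Definition 4 (Deficit).** *For $W\in\mathbb R^{n\times p}$ and $r>0$, the **deficit** of $Z\in\mathbb R^{n\times p}$ is*
$$\Delta_{W,r}(Z)=\sum_a\big(m_a-c_{a,r}(Z)\big)_+,$$
*where $a$ runs over the distinct rows of $W$, and $m_a$ is the number of times $a$ occurs in $W$.*

The deficit is continuous and nonnegative. Equation (1) uses it with a small radius chosen separately for each template.

### 4.2 Universality

The following is the main theorem of the UBoN paper, with the activation and the quantifier over eigendecompositions made explicit.

**Theorem 1.** *Suppose that $\Omega\subset\mathbb R^{n\times d}\times\mathbb R^{n\times n}$ is a compact set of graphs, $f:\Omega\to\mathbb R$ is continuous and invariant, and $\varepsilon>0$. Then some BoN network with ReLU activations satisfies*
$$\big|\mathrm{BoN}([X,U\Lambda^{1/2}])-f([X,\hat A])\big|<\varepsilon$$
*for every $[X,\hat A]\in\Omega$ and every eigendecomposition $\hat A=U\Lambda U^{\mathrm T}$.*

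Repeated eigenvalues, repeated rows and weighted edges are all allowed. One network serves all eigendecompositions, so a change of signs or bases moves its output by less than $2\varepsilon$. The proof is in Appendix A.1.

### 4.3 On the choice of activation

The original statement leaves the activation open, so Theorem 1 already establishes it. The UBoN paper uses ELU in its experiments, and the theorem of Hornik et al. (1989) that it cites concerns *squashing functions*: nondecreasing functions with limits $0$ at $-\infty$ and $1$ at $+\infty$. These cases also need no outside result.

**Theorem 2.** *Let $\sigma:\mathbb R\to\mathbb R$. Suppose that on every bounded interval, $t_+$ is a uniform limit of finite sums $\sum_k\alpha_k\sigma(\beta_kt+\gamma_k)$. Then Theorem 1 holds with $\sigma$ in place of ReLU. The hypothesis holds for ELU and for every squashing function.*

The proof is in Appendix A.2.

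## 5 Comparison with existing proofs

After the reduction to multisets, a proof must show that pooling retains enough information, approximate the target from that information, and turn the result into MLPs. Table 1 lists what each proof uses for these tasks.

Table 1: Ingredients of universality proofs for sum pooling.

| Proof | Pooling retains enough | Approximating the target | Obtaining MLPs |
|---|---|---|---|
| UBoN paper, via Zaheer et al. | generators of symmetric polynomials | Stone–Weierstrass | MLP universality, twice |
| Pevný & Kovařík | continuous functions separate measures | Stone–Weierstrass | MLP universality, twice |
| Amir et al. | finite witness theorem | factoring through an injective map | MLP universality |
| Han et al., second proof | Ryser's formula | values on a grid | needs smoothing and MLP universality |
| This paper | counting rows in disjoint balls | one finite subcover | exact ReLU identities |

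A natural shortcut would be to combine ReLU networks with the lattice form of Stone–Weierstrass. Written out, that route has four steps: separating two multisets, interpolating at two points, taking a minimum over one finite subcover, and taking a maximum over a second. The deficit replaces the first three steps, and its verification (Lemma 1) is about as long as the separation step alone.

Like the original theorem, ours gives no bound on network size. The node-level MLP has two hidden layers and the graph-level MLP has $1+\lceil\log_2N\rceil$, whereas proofs through MLP universality can make both shallow.

## 6 Conclusion

We proved that BoN networks with EASE are universal by exhibiting the network. Its first MLP evaluates tent functions, its readout counts nodes near the rows of finitely many templates, and its second MLP returns the largest penalized template value. The verification needs only continuity, compactness and the fact that a number of nodes is an integer.

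## References

T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural Injective Functions for Multisets, Measures and Graphs via a Finite Witness Theorem. In *NeurIPS*, 2023.

Anonymous. Universal Graph Neural Networks without Message Passing. Manuscript under double-blind review, n.d.

S. Chen and Y. Wang. Neural Approximation of Wasserstein Distance via a Universal Architecture for Symmetric and Factorwise Group Invariant Functions. *arXiv:2308.00273*, 2023.

J. Han, Y. Li, L. Lin, J. Lu, J. Zhang, and L. Zhang. Universal Approximation of Symmetric and Anti-Symmetric Functions. *arXiv:1912.01765*, 2019.

R. Hong, H. Ghoukasian, and A. Kratsios. A Closed-Form Formula for Consistent Lipschitz Regression on Metric Spaces with Sparse Neural Network Realizations. *arXiv:2609.03129*, 2026.

K. Hornik, M. Stinchcombe, and H. White. Multilayer Feedforward Networks are Universal Approximators. *Neural Networks*, 2(5):359–366, 1989.

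S. Kakutani. Concrete Representation of Abstract (M)-Spaces. *Annals of Mathematics*, 42:994–1024, 1941.

J. Ma, Y. Wang, and Y. Wang. Laplacian Canonization: A Minimalist Approach to Sign and Basis Invariant Spectral Embedding. In *NeurIPS*, 2023.

E. J. McShane. Extension of Range of Functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

T. Pevný and V. Kovařík. Approximation Capability of Neural Networks on Spaces of Probability Measures and Tree-Structured Domains. *arXiv:1906.00764*, 2019.

C. R. Qi, H. Su, K. Mo, and L. J. Guibas. PointNet: Deep Learning on Point Sets for 3D Classification and Segmentation. In *CVPR*, 2017.

S. Sarangi, Y. Sverdlov, N. Dym, and A. De. Monotone and Separable Set Functions: Characterizations and Neural Models. *arXiv:2510.23634*, 2025.

N. Segol and Y. Lipman. On Universal Equivariant Set Networks. In *ICLR*, 2020.

J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, and N. Dym. Quantitative Approximation Rates for Group Equivariant Learning. *arXiv:2602.20370*, 2026.

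M. H. Stone. The Generalized Weierstrass Approximation Theorem. *Mathematics Magazine*, 21:167–184 and 237–254, 1948.

D. Yarotsky. Universal Approximations of Invariant Maps by Neural Networks. *arXiv:1804.10306*, 2018.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. J. Smola. Deep Sets. In *NeurIPS*, 2017.

## A Proofs

### A.1 Proof of Theorem 1

We begin with the counting argument.

**Lemma 1.** *Suppose the balls of radius $r$ around the distinct rows of $W$ are disjoint. Then $\Delta_{W,r}(W)=0$. If $\Delta_{W,r}(Z)<1$, the rows of $Z$ can be reordered so that $\|z_i-w_i\|_1<r$ for all $i$.*

*Proof.* The first claim holds because $c_{a,r}(W)\ge m_a$. If $\Delta_{W,r}(Z)<1$, then $c_{a,r}(Z)>m_a-1$ for each $a$, so $B(a,r)$ contains at least $m_a$ rows of $Z$. Match $m_a$ of them with the $m_a$ copies of $a$ in $W$. The balls are disjoint, so no row of $Z$ is used twice. Both matrices have $n$ rows, so the matching is a permutation. □

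*Proof of Theorem 1.* **From graphs to rows.** We may assume that $\Omega$ is nonempty and closed under relabeling. Indeed, $f$ extends by invariance to the union of the $n!$ relabeled copies of $\Omega$. The extension is continuous on each of these finitely many compact sets, hence on their union.

Consider the triples $(X,U,\Lambda)$ with $U$ orthogonal, $\Lambda$ diagonal and $[X,U\Lambda U^{\mathrm T}]\in\Omega$. They form a closed set, which is bounded because $\|\Lambda\|_{\mathrm F}=\|U\Lambda U^{\mathrm T}\|_{\mathrm F}$. Its continuous image $K=\{[X,U\Lambda^{1/2}]\}\subset\mathbb R^{n\times p}$ is therefore compact. Replacing $(X,U)$ by $(PX,PU)$ shows that $K$ is closed under row permutations. By (2), the function
$$F([X,Y])=f([X,YY^{\mathrm T}])$$
is defined on $K$ and equals $f([X,\hat A])$. It is continuous, and $F(PZ)=F(Z)$ by the invariance of $f$. It remains to approximate $F$ on $K$.

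**The approximation.** Let $M=\max_KF-\min_KF$. For each $W\in K$, choose $r=r(W)>0$ so small that Lemma 1 applies and that $F(W)<F(Z)+\varepsilon$ for all $Z\in K$ with $\max_i\|z_i-w_i\|_1<r$. Put
$$g_W(Z)=F(W)-M\,\Delta_{W,r}(Z).$$
Then $g_W(Z)<F(Z)+\varepsilon$ for every $Z\in K$:

- If $\Delta_{W,r}(Z)\ge1$, then $g_W(Z)\le F(W)-M\le F(Z)$.
- If $\Delta_{W,r}(Z)<1$, then Lemma 1 and the invariance of $F$ give $g_W(Z)\le F(W)<F(Z)+\varepsilon$.

Since $g_W(W)=F(W)$, the relatively open sets $\{Z\in K: g_W(Z)>F(Z)-\varepsilon\}$ cover $K$. Take a finite subcover, indexed by $W_1,\dots,W_N$. Then $g=\max_j g_{W_j}$ satisfies $F-\varepsilon<g<F+\varepsilon$ on $K$.

**The network.** We use the identities
$$|t|=t_++(-t)_+,\qquad \max(s,t)=s_+-(-s)_++(t-s)_+ .$$
By the first, a node-level MLP with two hidden layers computes the tents $z\mapsto(1-\|z-a\|_1/r(W_j))_+$, for all $j$ and all distinct rows $a$ of $W_j$. Summing over the nodes gives the soft counts. One hidden layer of the graph-level MLP turns these into $g_{W_1},\dots,g_{W_N}$. By the second identity, $\lceil\log_2N\rceil$ further layers take their maximum. Hence $g$ is a BoN network. □

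### A.2 Proof of Theorem 2

*Proof.* Let $g$ be the network from Appendix A.1. By compactness, $\max_K|g-F|<\varepsilon$, and for inputs in $K$ the arguments of all its ReLU units lie in some interval $[-R,R]$. Given $\eta>0$, replace each ReLU by a finite sum $\sum_k\alpha_k\sigma(\beta_kt+\gamma_k)$ that is within $\eta$ of $t_+$ on $[-R-1,R+1]$. The result is a BoN network with activation $\sigma$.

If the argument of a unit has error $e\le1$, its output has error at most $e+\eta$, because $t_+$ is $1$-Lipschitz. The affine maps and the readout multiply errors by at most fixed constants. By induction over the layers, for all small $\eta$ the output changes by at most $C\eta$ on $K$, with $C$ independent of $\eta$. Choose such an $\eta$ with $C\eta<\varepsilon-\max_K|g-F|$.

For ELU, $\sigma(t)$ equals $t$ when $t\ge0$ and $e^t-1$ otherwise. Thus $|\sigma(\beta t)/\beta-t_+|\le1/\beta$ for all $t$ and all $\beta>0$.

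For a squashing function, fix an interval $[-T,T]$ and an integer $L\ge1$, and let $h=T/L$. On this interval the staircase $h\sum_{k=1}^L\mathbf 1[t>kh]$ is within $h$ of $t_+$. Replace each indicator by $\sigma(\beta(t-kh))$ with $\beta>0$. At most one $k$ satisfies $|t-kh|<h/2$, so the total error is at most
$$2h+T\max\{\sigma(-\beta h/2),\,1-\sigma(\beta h/2)\}.$$
This becomes arbitrarily small when we take first $L$ and then $\beta$ large. □
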